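\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}[remark]{Theorem}
\newtheorem{corollary}[remark]{Corollary}
\newtheorem{lemma}[remark]{Lemma}
\newtheorem{definition}[remark]{Definition}
\numberwithin{equation}{section}
\newcommand{\p}{\partial}
\newcommand{\CC}{\mathcal C}
\newcommand{\CD}{\mathcal C^{\mathrm{den}}}

\title{Decoding a stationary mean field game on an interval:\\ invisible states and a Schwarzian gauge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decoding a mean field game (MFG) means recovering its costs and equilibrium from observations. Liu, Lo and Zhang showed that, in dimension $n\ge3$, the Cauchy data of the density determine the running cost and the unknown state of a stationary quadratic MFG, provided that the cost is entire in the density and vanishes at that state. We study what remains of this result on an interval, where the Cauchy data form a finite-dimensional set. Firstly, without the vanishing condition the state is invisible: the full Cauchy data reveal only the boundary values and slopes of its density $m_0$, and the number $\int m_0^{-1}$. The cause is a gauge involving the Schwarzian derivative. Secondly, this gauge is the only obstruction for increasing power and logarithmic costs, and for nondecreasing costs $F$, analytic in $m$, with $F$ and $m\p_mF$ bounded. Within these classes the vanishing condition restores uniqueness of the cost, although no finite order of linearization suffices. Thirdly, for certain non-monotone costs that are singular at $m=0$, uniqueness fails even when the state is known and the vanishing condition holds.
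\end{abstract}

\section{Introduction}

\subsection{Mathematical Setup}

Mean field games (MFGs), introduced in \cite{HMC,LL}, describe Nash equilibria in very large populations of small agents. An equilibrium consists of the value function $v$ of a representative agent and the density $m$ of the population. For a quadratic Hamiltonian and a local running cost $F$, the stationary equilibria in a domain $\Omega\subset\mathbb R^n$ solve
\begin{equation}\label{eq:MFG}
\begin{cases}
-\Delta v+\frac12|\nabla v|^2=F(x,m)&\text{in }\Omega,\\
-\Delta m-\nabla\cdot(m\nabla v)=0&\text{in }\Omega.
\end{cases}
\end{equation}
By a solution we always mean a real pair $(v,m)\in C^2(\overline\Omega)^2$ with $m>0$ on $\overline\Omega$. As in \cite{LLZ}, agents may cross $\Sigma:=\p\Omega$, and the total mass is not prescribed. The full Cauchy set and the density Cauchy set are
\[
\CC_F:=\{(v,\p_\nu v,m,\p_\nu m)|_\Sigma\},\qquad
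\CD_F:=\{(m,\p_\nu m)|_\Sigma\},
\]
where $(v,m)$ runs over all solutions. The inverse problem is to recover $F$, together with an unknown stationary state $(v_0,m_0)$, from one of these sets.

Theorem 2.6 of \cite{LLZ} states that $\CD_F$ determines $F$ and $m_0$ if $n\ge3$, $F$ is entire in $m$, and
\begin{equation}\label{eq:norm}
F(x,m_0(x))=0.
\end{equation}
Remark 2.7 of that paper appeals to the case $n=1$ to argue that \eqref{eq:norm} is necessary. This raises two questions. How much is lost in one dimension without \eqref{eq:norm}? And can the theorem hold there with \eqref{eq:norm}? One might expect it to fail completely. On an interval, \eqref{eq:MFG} is a system of ordinary differential equations with no spectral parameter, and the Cauchy data of the linear equation $u''=qu$ amount to three numbers.

Our results on an interval have three aspects. Firstly, every cost belongs to an infinite-dimensional family
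\[
F^\tau(x,m)=\tau'(x)^2F\big(\tau(x),\tau'(x)m\big)-S\tau(x)
\]
with a common full Cauchy set. Here $\tau$ is a diffeomorphism agreeing with the identity to second order at the endpoints, and $S\tau$ is its Schwarzian derivative. Along this family the stationary density is arbitrary, apart from five scalar constraints.

Secondly, and this is the main result, the example is exact for three classes of monotone costs: powers $a(x)m^\gamma+b(x)$ and logarithms $a(x)\log m+b(x)$, with $a,\gamma>0$, and nondecreasing costs, analytic in $m$, with $F$ and $m\p_mF$ bounded. Two such costs that admit solutions have the same density Cauchy set if and only if one is a transform $F^\tau$ of the other. For strictly increasing costs in these classes, the conclusion of \cite[Theorem 2.6]{LLZ} therefore holds for $n=1$ under \eqref{eq:norm}.

Thirdly, we exhibit two limits of this uniqueness. No finite order of linearization determines even a cost $a(x)(m-1)$. For power costs with $\gamma=-2$, the gauge is no longer the only obstruction.

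\subsection{Technical Developments and Discussion}

Unique identifiability for MFGs was established by high order linearization in \cite{LMZ}, and for stationary games in \cite{DLZ}. Unknown stationary states were introduced in \cite{LLZ}. They are recovered from time-dependent data in \cite{LiuLo}, still under \eqref{eq:norm}. For scalar semilinear elliptic equations we refer to \cite{IS,FO,LLLS} and the recent survey \cite{Ren}. The closest analogues of our main result are \cite{LiLin,JNS}, which determine a nonlinearity up to the additive gauge $u\mapsto u+\varphi$. These scalar results require $n\ge2$, since they rest on the density of products of solutions of a linearized equation. On an interval, products of a fixed number of such solutions span a finite-dimensional space. We do not know of an earlier classification in that case.

Our substitute for these products is the current of agents. It is constant on an interval, and the data depend analytically on its square. For bounded costs we continue the data to imaginary currents. The game then becomes a planar central force problem, and a fast particle passing near the centre probes the cost at one chosen point. For power and logarithmic costs, a large real current acts as a spectral parameter. The density data do not list the current, so in both cases it must be recovered first.

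Several ingredients are known. We use the Hopf--Cole form of quadratic MFGs \cite{Gue}. The constancy of the current was exploited for first-order forward problems in \cite{GNP}. The gauge comes from the classical Liouville transformation, which was used to construct solutions of nonlinear Schr\"odinger equations in \cite{BPVT}. Probing a force with fast particles is the idea of \cite{Nov}. Theorem \ref{thm:BM} is a nonlinear counterpart of the local Borg--Marchenko theorem \cite{Sim}. The example with $\gamma=-2$ uses the Ermakov--Pinney equation \cite{Pin}, and the sign argument in Section \ref{sec:cor} is modelled on the Sturm-theoretic treatment of the zeros of the Schwarzian derivative \cite{OT}.

We do not decide whether the gauge is the only obstruction among all entire costs, or even among all polynomial ones.

Section \ref{sec:pre} constructs the gauge and states the main results. Section \ref{sec:forward} treats the forward problem, and Section \ref{sec:counter} proves the two limits mentioned above. Sections \ref{sec:bounded} and \ref{sec:power} prove the classification for bounded and unbounded costs, respectively.

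\section{Preliminaries}\label{sec:pre}

From now on $\Omega=(0,1)$. A \emph{cost} is a real function $F\in C^\infty([0,1]\times(0,\infty))$ that is analytic in $m$ in the following sense: for some complex neighbourhood $\mathcal O$ of $(0,\infty)$, it extends continuously to $[0,1]\times\mathcal O$, holomorphically in $m$. No analyticity in $x$ is assumed. Objects attached to a second cost $\tilde F$ carry a tilde.

\subsection{A preliminary result}

The second equation of \eqref{eq:MFG} says that the \emph{current}
\[
J:=-\tfrac12(m'+mv')
\]
is constant. Let $\tau:[0,1]\to[0,\ell]$ be a smooth increasing diffeomorphism, and put $S\tau=(\tau''/\tau')'-\frac12(\tau''/\tau')^2$. For a cost $F$ and functions $v,m$ on $[0,\ell]$, define
\begin{equation}\label{eq:gauge}
F^\tau(x,m)=\tau'^2F(\tau,\tau'm)-S\tau,\qquad
v^\tau=v\circ\tau+\log\tau',\qquad m^\tau=\frac{m\circ\tau}{\tau'}.
\end{equation}
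The chain rule gives
\begin{align*}
-(v^\tau)''+\tfrac12((v^\tau)')^2&=\tau'^2\big(-v''+\tfrac12v'^2\big)\circ\tau-S\tau,\\
(m^\tau)'+m^\tau(v^\tau)'&=(m'+mv')\circ\tau.
\end{align*}
Thus $(v,m)\mapsto(v^\tau,m^\tau)$ is a bijection between the solutions for $F$ and for $F^\tau$, and it preserves $J$. We shall also use its linear version:
\begin{equation}\label{eq:liouville}
u''=qu,\quad \hat u=\tau'^{-1/2}\,u\circ\tau
\quad\Longrightarrow\quad
\hat u''=\big(\tau'^2\,q\circ\tau-\tfrac12S\tau\big)\hat u.
\end{equation}
This holds almost everywhere when $q\in L^\infty$ and $\tau\in C^{2,1}$.

Let $\mathcal G$ be the group of smooth increasing diffeomorphisms of $[0,1]$ with $\tau'=1$ and $\tau''=0$ on $\Sigma$.

\begin{theorem}\label{thm:state}
Let $F$ be a cost with a solution $(v_0,m_0)$. Then $\CC_{F^\tau}=\CC_F$ for all $\tau\in\mathcal G$. For a positive function $\tilde m_0\in C^\infty([0,1])$, the following are equivalent:
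\begin{enumerate}[label=(\alph*)]
\item there is a cost $\tilde F$ with $\CC_{\tilde F}=\CC_F$ that has a solution $(\tilde v_0,\tilde m_0)$ with the same Cauchy data as $(v_0,m_0)$;
\item $\tilde m_0=m_0$ and $\tilde m_0'=m_0'$ on $\Sigma$, and $\int_0^1\tilde m_0^{-1}=\int_0^1m_0^{-1}$.
\end{enumerate}
In (a) one can take $\tilde F=F^\tau$ with $\tau\in\mathcal G$.
\end{theorem}

\begin{proof}
For $\tau\in\mathcal G$, the map \eqref{eq:gauge} preserves Cauchy data. This proves the first assertion.

Assume (b), and define a diffeomorphism of $[0,1]$ by $\int_0^{\tau(x)}m_0^{-1}=\int_0^x\tilde m_0^{-1}$. Then $\tau'=(m_0\circ\tau)/\tilde m_0$. Hence $\tau\in\mathcal G$ and $m_0^\tau=\tilde m_0$.

Assume (a). Every solution satisfies
\[
[v+\log m]_0^1=-2J\int_0^1m^{-1}.
\]
Solutions of the two games with the same data at $x=0$ have the same data at $x=1$. They therefore have the same $\int m^{-1}$ if $J\ne0$. Continuous dependence on the initial data extends this to $J=0$.
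\end{proof}

For example, $F=m-1$ has the state $(0,1)$. It cannot be distinguished from $\tau'^3m-\tau'^2-S\tau$, whose corresponding state is $(\log\tau',1/\tau')$. The total mass of the latter state takes every value in $[1,\infty)$ as $\tau$ varies. So the data do not even tell whether the stationary density is a probability density.

\subsection{Admissible class}

Write $\Lambda_\gamma(m)=m^\gamma$ for $\gamma>0$, and $\Lambda_0(m)=\log m$.

\begin{definition}
A cost $F$ belongs to $\mathcal S$ if, for some constant $C$,
\[
|F|\le C\quad\text{and}\quad 0\le m\p_mF\le C\qquad\text{on }[0,1]\times(0,\infty).
\]
For $\gamma\ge0$, it belongs to $\mathcal P_\gamma$ if $F=a(x)\Lambda_\gamma(m)+b(x)$ with $a,b\in C^\infty([0,1])$ and $a>0$. It is \emph{admissible} if it belongs to $\mathcal M:=\mathcal S\cup\bigcup_{\gamma\ge0}\mathcal P_\gamma$.
\end{definition}

Each of these classes is invariant under $\mathcal G$. The costs $a(x)(m^k-1)$, $k\in\mathbb N$, and $a(x)(1-e^{1-m})$, with $a>0$, are admissible. They are also entire and satisfy \eqref{eq:norm} with $m_0=1$.

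\subsection{Main identifiability and non-identifiability results}

\begin{theorem}\label{thm:main}
Let $F,\tilde F\in\mathcal M$, and suppose that $F$ has a solution $(v_0,m_0)$. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\CD_F=\CD_{\tilde F}$;
\item for some $\delta>0$, the full Cauchy data of every solution for $F$ with $\|(v,m)-(v_0,m_0)\|_{C^2}<\delta$ belong to $\CC_{\tilde F}$;
\item $\tilde F=F^\tau$ for some $\tau\in\mathcal G$.
\end{enumerate}
\end{theorem}

The two costs are not assumed to lie in the same subclass of $\mathcal M$. Condition \eqref{eq:norm} removes the gauge, even if the two states are not assumed to share any boundary values.

\begin{corollary}\label{cor:main}
Let $F,\tilde F\in\mathcal M$ have solutions $(v_0,m_0)$ and $(\tilde v_0,\tilde m_0)$ with $F(x,m_0)=\tilde F(x,\tilde m_0)=0$. If $\CD_F=\CD_{\tilde F}$, then $F=\tilde F$. If moreover $F$ is strictly increasing in $m$, then $m_0=\tilde m_0$.
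\end{corollary}

\begin{remark}
Theorem \ref{thm:state} confirms the assertion of \cite[Remark 2.7]{LLZ} that \eqref{eq:norm} cannot be dropped when $n=1$. However, the pair $F=x$, $\tilde F=x^2$ proposed there is distinguishable on $(0,1)$. Otherwise Lemma \ref{lem:match} would give positive solutions of $2\rho''=x\rho$ and $2\tilde\rho''=x^2\tilde\rho$ with equal Cauchy data. Then $\int_0^1(x-x^2)\rho\tilde\rho=0$, which is impossible.
\end{remark}

Knowing $\CC_F$ is the same as knowing the transfer map
\[
\mathcal T_F:(v,v',m,m')(0)\mapsto(v,v',m,m')(1).
\]
The linearizations of order at most $N$ around a state give exactly the Taylor polynomial of $\mathcal T_F$ of degree $N$. The next result bounds from below the error of any reconstruction based on them.

\begin{theorem}\label{thm:finite}
For every integer $k\ge1$ there is $c_k>0$ with the following property. For every $N\ge1$ there are smooth functions $a,\tilde a$ with
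\[
\|a-1\|_{C^k},\ \|\tilde a-1\|_{C^k}\le\tfrac12,\qquad \|a-\tilde a\|_{L^\infty}\ge c_kN^{-3k},
\]
such that the transfer maps of $a(x)(m-1)$ and $\tilde a(x)(m-1)$ agree to order $N$ at the data of the state $(0,1)$.
\end{theorem}

Finally, some restriction on the costs is needed in Theorem \ref{thm:main} and Corollary \ref{cor:main}.

\begin{theorem}\label{thm:lens}
Let $P\not\equiv0$ be a cost that vanishes for $x$ outside a compact subset of $(0,\frac12)$ and satisfies $P(x,1)=0$. Extend it by zero in $x$, and set
\[
F=8\pi^2(m^{-2}-1)+P(x,m),\qquad \tilde F=8\pi^2(m^{-2}-1)+P(x-\tfrac12,m).
\]
Both costs have the state $(0,1)$ and vanish there. Moreover $\CC_F=\CC_{\tilde F}$, but $\tilde F\ne F^\tau$ for every $\tau\in\mathcal G$.
\end{theorem}

Taking $P=\chi(x)(m^{-2}-1)$ with $\chi\ge0$ gives power costs with $a>0$ and $\gamma=-2$. Taking $P=\chi(x)(m-1)^N$ gives costs whose Taylor coefficients at the state agree below order $N$.

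\section{Well-posedness of the forward problem}\label{sec:forward}

Put $V=F/2$, $\rho=\sqrt m$, $\theta=-\frac12(v+\log m)$ and $E=J^2$. Then \eqref{eq:MFG} is equivalent to $\theta'=J\rho^{-2}$ together with
\begin{equation}\label{eq:rho}
\rho''=V(x,\rho^2)\rho-E\rho^{-3}.
\end{equation}
The Hopf--Cole functions $\phi=\rho e^{\theta}=e^{-v/2}$ and $\psi=\rho e^{-\theta}$ satisfy
\begin{equation}\label{eq:HC}
\phi''=V(x,m)\phi,\qquad\psi''=V(x,m)\psi,\qquad\phi'\psi-\phi\psi'=2J.
\end{equation}
We write $I=\int_0^1\rho^{-2}$, so that $\theta(1)-\theta(0)=JI$.

Equation \eqref{eq:rho} makes sense for all real $E$. Let $\mathcal D$ be the set of triples $(\rho(0),\rho'(0),E)$ for which its solution exists and is positive on $[0,1]$. By analytic dependence on initial data and parameters, $\mathcal D$ is open and the map
\[
\Psi:(\rho(0),\rho'(0),E)\mapsto(\rho(1),\rho'(1),I)
\]
is real-analytic on it. A subsolution of \eqref{eq:rho} satisfies the equation with $\ge$ in place of $=$, and a supersolution satisfies it with $\le$.

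\begin{lemma}\label{lem:comp}
Let $\p_mF\ge0$ and $E\ge0$. Let $\rho_-$ be a positive subsolution and $\rho_+$ a positive supersolution on a compact interval. If $\rho_-\le\rho_+$ at its endpoints, then $\rho_-\le\rho_+$ throughout.
\end{lemma}

\begin{proof}
The function $V(x,\rho^2)-E\rho^{-4}$ is nondecreasing in $\rho$. Hence $w=\rho_-/\rho_+$ satisfies $(\rho_+^2w')'=\rho_+\rho_-''-\rho_-\rho_+''\ge0$ wherever $w>1$. The maximum principle gives $w\le1$.
\end{proof}

\begin{theorem}\label{thm:forward}
Let $\p_mF\ge0$, and suppose that $F$ has a solution $(v_0,m_0)$. For all $r=(r_0,r_1)\in(0,\infty)^2$ and $E\ge0$, equation \eqref{eq:rho} has a unique positive solution $\rho(\cdot\,;r,E)$ with $\rho(j)=r_j$, $j=0,1$. It is analytic in $(r,E)$ up to $E=0$. With $p_j(r,E):=\rho'(j)$, one has
\begin{equation}\label{eq:signs}
\p_Ep_0>0>\p_Ep_1,\qquad \p_{r_0}I<0,\qquad\p_{r_1}I<0,
\end{equation}
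and the form $p_1\,dr_1-p_0\,dr_0+\frac12I\,dE$ is exact.
\end{theorem}

\begin{proof}
If $K^2\ge\max V(\cdot,1)$, then $\epsilon\cosh(Kx)$ is a subsolution for small $\epsilon>0$. Next, let $\chi''=(V(x,m_0)-\delta)\chi$, with the initial data of $e^{-v_0/2}$. By \eqref{eq:HC} and continuity, $\chi>0$ on $[0,1]$ for small $\delta>0$. The function $M\chi$ is a supersolution once $M^2\chi^2\ge m_0$ and $\delta M^4\chi^4\ge E$. The method of sub- and supersolutions gives existence, and Lemma \ref{lem:comp} gives uniqueness.

The linearized operator $L=-\p_x^2+V+2\rho^2V_m+3E\rho^{-4}$ satisfies
\[
L\rho=2\rho^3V_m+4E\rho^{-3}\ge0.
\]
Since $\rho>0$ on $[0,1]$, the operator $L$ obeys the maximum principle and its Dirichlet problem is uniquely solvable. The implicit function theorem, applied to $\Psi$, gives analyticity. Moreover $L\p_E\rho=\rho^{-3}$ and $L\p_{r_j}\rho=0$. The strong maximum principle and Hopf's lemma give \eqref{eq:signs}.

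Finally, put $U(x,\rho)=\int_1^\rho V(x,s^2)s\,ds$. An integration by parts shows that the stated form is the differential of $\int_0^1\big(\frac12\rho'^2+U(x,\rho)+\frac12E\rho^{-2}\big)dx$.
\end{proof}

Two implications of Theorem \ref{thm:main} follow. Theorem \ref{thm:state} gives (iii)$\Rightarrow$(ii). If (ii) holds, then $\tilde F$ has a solution, so Theorem \ref{thm:forward} applies to both costs. Full Cauchy data determine $r$, $E$, $p_0$ and $p_1$. Hence $p_j=\tilde p_j$ on a nonempty open set of parameters, and therefore everywhere by analyticity. This is (i).

The implication (i)$\Rightarrow$(iii) will start from the next lemma.

\begin{lemma}\label{lem:match}
Assume (i) in Theorem \ref{thm:main}. There is a smooth function $\tilde E(r,E)$, which for each $r$ is an increasing bijection of $[0,\infty)$, such that
\[
p_j(r,E)=\tilde p_j(r,\tilde E(r,E)),\qquad j=0,1.
\]
The functions $\tilde E$ and $\hat I:=\tilde I(r,\tilde E)$ are constant along every curve on which $E$ and $I$ are constant.
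\end{lemma}

\begin{proof}
For fixed $r$, the curves $E\mapsto(p_0,p_1)$ and $E\mapsto(\tilde p_0,\tilde p_1)$ have the same image. So \eqref{eq:signs} and the implicit function theorem give $\tilde E$. Subtracting the two exact forms shows that $I\,dE-\hat I\,d\tilde E$ is exact. Therefore
\[
d\hat I\wedge d\tilde E=dI\wedge dE\ne0.
\]
Consequently $d\hat I$ and $d\tilde E$ lie in the span of $dI$ and $dE$.
\end{proof}

\section{Two limits of uniqueness}\label{sec:counter}

\subsection{High order linearization}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
The transfer map commutes with adding a constant to $v$. Its Taylor polynomial of degree $N$ at $(0,0,1,0)$ is thus described by $M=4\binom{N+3}{3}$ real numbers, which depend continuously on $a$. Fix $0\not\equiv\chi\in C_c^\infty(0,1)$. For $\lambda\in\mathbb R^{M+1}$ with $\max_j|\lambda_j|=1$, put
\[
a_\lambda(x)=1+\epsilon_k(M+1)^{-k}\sum_{j=0}^M\lambda_j\,\chi\big((M+1)x-j\big).
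\]
The summands have disjoint supports. Hence $\|a_\lambda-1\|_{C^k}\le\frac12$ for some $\epsilon_k>0$ independent of $M$. By the Borsuk--Ulam theorem, $a_\lambda$ and $a_{-\lambda}$ give the same $M$ numbers for some $\lambda$. Their distance in $L^\infty$ is $2\epsilon_k\|\chi\|_\infty(M+1)^{-k}\ge c_kN^{-3k}$.
\end{proof}

\subsection{An isochronous cost}

\begin{proof}[Proof of Theorem \ref{thm:lens}]
Each game has an unperturbed half interval, which we translate to $[0,\frac12]$. There \eqref{eq:rho} reads
\[
\rho''+4\pi^2\rho=(4\pi^2-E)\rho^{-3}.
\]
For a positive solution,
\[
\int_0^{1/2}(\rho''+4\pi^2\rho)\sin(2\pi x)\,dx=2\pi\big(\rho(0)+\rho(\tfrac12)\big)>0.
\]
So $E<4\pi^2$ for every solution of either game.

Conversely, let $E<4\pi^2$ and $\lambda=\sqrt{4\pi^2-E}$. The solution with initial data $(r,p)$, $r>0$, is $\rho=|z|$, where
\[
z''=-4\pi^2z,\qquad z(0)=r,\qquad z'(0)=p+i\lambda/r.
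\]
The curve $z$ is an ellipse centred at the origin, with $z(x+\frac12)=-z(x)$ and $(\arg z)'=\lambda\rho^{-2}$. Hence the unperturbed half returns $(\rho,\rho')$ to its initial value and contributes $\pi/\lambda$ to $I$, whatever that initial value is. The order of the two halves therefore does not affect the Cauchy data, and $\CC_F=\CC_{\tilde F}$.

Suppose that $\tilde F=F^\tau$ with $\tau\in\mathcal G$. Then $(\log\tau',1/\tau')$ and $(0,1)$ are solutions for $\tilde F$ with the same initial data. Thus $\tau$ is the identity, which contradicts $F\ne\tilde F$.
\end{proof}

\section{Bounded costs}\label{sec:bounded}

In this section $F,\tilde F\in\mathcal S$ satisfy (i). The function $q(x):=\lim_{m\to\infty}V(x,m)$ is bounded and measurable. Let $c$ and $s$ solve $u''=qu$ with
\[
c(0)=1,\quad c'(0)=\beta,\qquad s(0)=0,\quad s'(0)=1.
\]
For any solution $u$ of this equation and $\phi_0=e^{-v_0/2}$,
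\[
\big(\phi_0^2(u/\phi_0)'\big)'=(q-V(x,m_0))u\phi_0,\qquad q-V(x,m_0)\ge0.
\]
Hence $s>0$ on $(0,1]$, and $c>0$ on $[0,1]$ if $\beta\ge\phi_0'(0)/\phi_0(0)$. We fix one $\beta$ that is large enough for both games.

\subsection{Imaginary currents}

\begin{lemma}\label{lem:current}
One has $\tilde E(r,E)=E$ and $\tilde I(r,E)=I(r,E)$.
\end{lemma}

\begin{proof}
Fix a point $(r,E)$ with $E>0$, and put $J=\sqrt E$. Follow the curve through this point on which $E$ and $I$ are constant, in the direction of increasing $r_0$. By \eqref{eq:signs}, $r_1$ is a decreasing function of $r_0$ on it. Normalize $\theta(0)=0$, so that $0\le\theta\le JI$.

As long as $r_0$ is bounded, $\rho$ is bounded by Lemma \ref{lem:comp}. Since $V$ is bounded, $\phi$ and $\psi$ are then bounded in $C^2$. The last identity in \eqref{eq:HC}, at $x=1$, gives $J\le Cr_1$. So $r_1$ stays away from zero, and the curve continues to $r_0=\infty$.

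Let $r_0\to\infty$. The functions $\phi/\|\phi\|_{C^1}$ are bounded in $C^2$. Any $C^1$ limit point $u$ is nonnegative, is not identically zero, and satisfies $|u''|\le Cu$. It therefore has no zero in $(0,1)$. Since $\|\phi\|_{C^1}\ge r_0$, it follows that $\rho\to\infty$ and $V(x,\rho^2)\to q$ pointwise in $(0,1)$.

The function $w=r_0J^{-1}\rho\sinh\theta$ solves $w''=V(x,\rho^2)w$ with the initial data of $s$. Hence $w\to s$ in $C^1$. We have
\[
w(1)=\frac{r_0r_1\sinh(JI)}{J},\qquad r_1^2\frac{w'(1)}{w(1)}=r_1p_1+J\coth(JI).
\]
With $B=s(1)>0$, this gives $r_1\to0$ and
\begin{equation}\label{eq:limits}
r_0r_1\to\frac{BJ}{\sinh(JI)},\qquad r_1p_1\to-J\coth(JI).
\end{equation}

By Lemma \ref{lem:match}, $\tilde E>0$ and $\hat I$ are constant along the same curve. Thus \eqref{eq:limits} also holds with $\tilde B,\tilde E^{1/2},\hat I$ in place of $B,J,I$. Using $\coth^2-\sinh^{-2}=1$, we obtain
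\[
\tilde E=E+\Big(1-\frac{B^2}{\tilde B^2}\Big)\frac{E}{\sinh^2(\sqrt E\,I)}
\]
at the starting point, which was arbitrary. Now fix $r$ and let $E\to0$. Since $\tilde E\to0$, we get $B=\tilde B$. Hence $\tilde E=E$, and \eqref{eq:limits} gives $\hat I=I$.
\end{proof}

Consider next the planar equation
\begin{equation}\label{eq:planar}
z''=V(x,|z|^2)z,\qquad z(x)\in\mathbb C\setminus\{0\}.
\end{equation}

\begin{lemma}\label{lem:planar}
For initial data with $\lambda:=\operatorname{Im}(\bar zz')\ne0$, the solutions of \eqref{eq:planar} for $V$ and for $\tilde V$ exist on $[0,1]$ and have the same Cauchy data at $x=1$.
\end{lemma}

\begin{proof}
The quantity $\lambda$ is conserved. Since $V$ is bounded, so are $z$ and $z'$, and $|z|\ge|\lambda|/|z'|$. This gives existence. The modulus $|z|$ solves \eqref{eq:rho} with $E=-\lambda^2$, and $\arg z$ changes by $\lambda I$. In particular, $\mathcal D\cap\tilde{\mathcal D}$ contains the connected set $(0,\infty)\times\mathbb R\times(-\infty,0)$.

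By Theorem \ref{thm:forward} and Lemma \ref{lem:current}, $\mathcal D\cap\tilde{\mathcal D}$ also contains a ball centred at a point with $E=0$, and $\Psi=\tilde\Psi$ on the half of this ball where $E\ge0$. By analyticity, $\Psi=\tilde\Psi$ for all $E<0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} for bounded costs}

\begin{proof}
\emph{Step 1: fast trajectories.} Fix $\xi_*\in\mathbb R$ and $t>0$. Let $z=R\zeta+i\sqrt t\,\chi$ solve \eqref{eq:planar}, where the real functions $\zeta$ and $\chi$ have the initial data of $s-\xi_*c$ and $c$. These data are the same for both games, and $\chi\zeta'-\chi'\zeta=1$. So Lemma \ref{lem:planar} applies. Write $m=|z|^2=R^2\zeta^2+t\chi^2$.

Both $\zeta$ and $\chi$ solve $u''=V(x,m)u$, so they are bounded in $C^2$ as $R\to\infty$. By the Wronskian identity, any $C^1$ limit point of $\zeta$ has only simple zeros. Along the corresponding subsequence, $V(x,m)\to q$ almost everywhere. It follows that
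\[
\zeta\to s-\xi_*c\ \text{ and }\ \chi\to c\ \text{ in }C^1,\qquad V(x,m)\to q\ \text{ in }L^1.
\]
By Lemma \ref{lem:planar}, $c,s$ and $\tilde c,\tilde s$ have the same Cauchy data at $x=1$. Thus $\xi=s/c$ and $\tilde\xi=\tilde s/\tilde c$ are $C^{2,1}$ diffeomorphisms onto the same interval $[0,\ell]$, with $\xi'=c^{-2}$ and $\tilde\xi'=\tilde c^{-2}$.

Now take $\xi_*\in(0,\ell)$, and put $x_*=\xi^{-1}(\xi_*)$ and $c_*=c(x_*)$. The function $s-\xi_*c$ vanishes only at $x_*$, where its slope is $1/c_*$. For large $R$, therefore, $\zeta$ has a single zero $x_R\to x_*$, and
\begin{equation}\label{eq:mlower}
m(x)\ge C^{-1}\big(1+R^2(x-x_R)^2\big).
\end{equation}

\emph{Step 2: the deflection.} The functions $X=R\,\p_t\zeta$ and $Y=\p_t\chi$ have zero initial data and satisfy
\[
X''=VX+V_mR\zeta\,\p_tm,\qquad Y''=VY+V_m\chi\,\p_tm,\qquad
\p_tm=\chi^2+2R\zeta X+2t\chi Y.
\]
Since $0\le V_m\le C/m$, this is a linear system for $(X,Y)$ with bounded coefficients and with sources $V_mR\zeta\chi^2$ and $V_m\chi^3$. By \eqref{eq:mlower},
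\[
\|V_m\|_{L^1}=O(R^{-1}),\qquad\|V_mR\zeta\|_{L^1}=O(R^{-1}\log R).
\]
Gronwall's inequality gives $X,Y=O(R^{-1}\log R)$. Substituting this back, we get
\[
\|Y''-VY-V_m\chi^3\|_{L^1}=O(R^{-2}\log^2R),
\]
and hence $Y=O(R^{-1})$. Since $V\to q$ in $L^1$, it follows that
\[
R(cY'-c'Y)(1)=R\int_0^1c\,(Y''-qY)\,dx=R\int_0^1c\chi^3V_m\,dx+o(1).
\]
Substitute $x=x_R+c_*^2\sigma/R$. By \eqref{eq:mlower}, dominated convergence applies and gives
\begin{equation}\label{eq:abel}
\lim_{R\to\infty}R(cY'-c'Y)(1)=\int_{\mathbb R}c_*^6\,V_m\big(x_*,c_*^2(\sigma^2+t)\big)\,d\sigma.
\end{equation}

\emph{Step 3: Abel inversion.} By Lemma \ref{lem:planar}, the left side of \eqref{eq:abel} is the same for both games. So the function
\[
f(\mu)=c_*^6V_m(x_*,c_*^2\mu)-\tilde c_*^6\tilde V_m(\tilde x_*,\tilde c_*^2\mu)
\]
satisfies $|f(\mu)|\le C/\mu$ and $\int_t^\infty f(\mu)(\mu-t)^{-1/2}d\mu=0$ for all $t>0$. For $0<t_1<t_2$, integrate this identity against $(t-t_1)_+^{-1/2}-(t-t_2)_+^{-1/2}$. This weight is $O(t^{-3/2})$ at infinity, so Fubini's theorem applies. It yields $\pi\int_{t_1}^{t_2}f=0$. Thus $f=0$.

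\emph{Step 4: the gauge.} Put $\tau=\xi^{-1}\circ\tilde\xi$. Then $\tau'=(c\circ\tau)^2/\tilde c^2$. Since $c$ and $\tilde c$ have the same Cauchy data, $\tau'=1$ and $\tau''=0$ on $\Sigma$. Step 3 and \eqref{eq:liouville} give, respectively,
\[
\tilde V_m(x,m)=\tau'^3V_m(\tau,\tau'm),\qquad
\tilde q=\tau'^2\,q\circ\tau-\tfrac12S\tau\quad\text{a.e.}
\]
Integrate the first identity over $(m,\infty)$ and subtract it from the second. The result is $\tilde F=F^\tau$ for almost every $x$ and all $m$. At $m=1$ this expresses $\tau'''$ as a smooth function of $(x,\tau,\tau',\tau'')$. Hence $\tau$ is smooth, and (iii) holds.
\end{proof}

\section{Power and logarithmic costs}\label{sec:power}

\subsection{A nonlinear Borg--Marchenko theorem}

\begin{theorem}\label{thm:BM}
Let $g,k$ be real-analytic near $1$, with $g(1)=k(1)=0$ and $g'(1)=1$. Let $q,\tilde q\in C^2([0,h])$ be real. Suppose that for all large real $\omega$ the equation
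\begin{equation}\label{eq:u}
u''=\omega^2g(u)+k(u)+q(y)u,\qquad 0\le y\le h,
\end{equation}
and its analogue with $\tilde q$ have real solutions $u,\tilde u$ such that
\[
u(0)=\tilde u(0)=1,\qquad u'(0)=\tilde u'(0),\qquad\|u-1\|_\infty+\|\tilde u-1\|_\infty=O(\omega^{-2}).
\]
Then $q=\tilde q$.
\end{theorem}

\begin{proof}
We first construct reference solutions for complex $\omega$ with $\eta:=\operatorname{Re}\omega\ge\omega_0$, where $\omega_0$ is large. The Dirichlet inverse $G$ of $\p_y^2-\omega^2$ has the symmetric kernel
\[
G(y,y')=-\frac{\sinh(\omega y)\sinh(\omega(h-y'))}{\omega\sinh(\omega h)}\quad(y\le y'),\qquad
|G(y,y')|\le\frac{C}{|\omega|}e^{-\eta|y-y'|}.
\]
Moreover $Gq=-\omega^{-2}(q-q_\omega-Gq'')$. Here $q_\omega$ solves $q_\omega''=\omega^2q_\omega$ with the boundary values of $q$, and is uniformly bounded. So $\|Gq\|_\infty\le C_0|\omega|^{-2}$ for some $C_0>0$.

The function $1+w$ solves \eqref{eq:u} with $w(0)=w(h)=0$ if
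\[
w=Gq+G\mathcal N(w),\qquad \mathcal N(w):=qw+k(1+w)+\omega^2\big(g(1+w)-w\big).
\]
We have $\mathcal N(0)=0$, and $\p_w\mathcal N$ is uniformly bounded for $|w|\le2C_0|\omega|^{-2}$. Since $\|G\|_{L^\infty\to L^\infty}\le C/|\omega|$, the contraction principle gives a solution $w$ in this ball. It is holomorphic in $\omega$, and real for real $\omega$. The equation and interpolation give
\[
|w|\le C|\omega|^{-2},\qquad|w''|\le C,\qquad|w'|\le C|\omega|^{-1}.
\]
Construct $\tilde w$ in the same way, and put $d=w-\tilde w$.

For real $\omega$, the difference $D=u-1-w$ satisfies
\[
D''=(\omega^2+O(1))D,\qquad D(0)=0,\qquad D(h)=O(\omega^{-2}).
\]
By Sturm comparison, $|D(h)|\ge|D'(0)|\sinh(\omega_1h)/\omega_1$ with $\omega_1=\sqrt{\omega^2-C}$. Hence $|D'(0)|\le C\omega^{-1}e^{-\omega h}$, and the same holds for $\tilde D$. Since $u'(0)=\tilde u'(0)$, the holomorphic function $\omega e^{\omega h}d'(0)$ is bounded on the ray $[\omega_0,\infty)$. It is also bounded on the line $\eta=\omega_0$, and it is of exponential type. The Phragm\'en--Lindel\"of principle in the two quadrants gives
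\begin{equation}\label{eq:PL}
|d'(0)|\le C|\omega|^{-1}e^{-\eta h}\qquad(\eta\ge\omega_0).
\end{equation}

Put $f=q-\tilde q$ and $\|f\|_\eta=\int_0^he^{-\eta y}|f|\,dy$. Then
\[
d''-\omega^2d=f(1+\tilde w)+Qd,\qquad d(0)=d(h)=0,
\]
with $|Q|\le C$. The kernel bound gives $\|d\|_\eta\le C|\omega|^{-1}(\|f\|_\eta+\|d\|_\eta)$. So $\|d\|_\eta\le C|\omega|^{-1}\|f\|_\eta$ for large $\eta$. Multiplying the equation by $e^{-\omega y}$ and integrating, we find
\[
\int_0^he^{-\omega y}f\,dy=e^{-\omega h}d'(h)-d'(0)-\int_0^he^{-\omega y}(f\tilde w+Qd)\,dy.
\]
By \eqref{eq:PL}, the right side has modulus at most $C|\omega|^{-1}(e^{-\eta h}+\|f\|_\eta)$. Plancherel's theorem on the line $\operatorname{Re}\omega=\eta$ now gives
\[
\|e^{-\eta y}f\|_{L^2(0,h)}\le C\eta^{-1/2}\big(e^{-\eta h}+\|e^{-\eta y}f\|_{L^2(0,h)}\big).
\]
For large $\eta$ the last term is absorbed, and so $\|f\|_{L^2}\le\|e^{\eta(h-y)}f\|_{L^2}\le C\eta^{-1/2}$. Thus $f=0$.
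\end{proof}

\subsection{Solutions with an absorbing endpoint}

To match the currents of the two games, we let the density vanish at $x=1$.

\begin{lemma}\label{lem:absorb}
Let $F\in\mathcal M$ have a solution, and fix $r_0,E>0$. As $r_1\downarrow0$, the function $\rho(\cdot\,;r,E)$ converges in $C^1_{\rm loc}([0,1))$ to a positive solution $\rho_*$ of \eqref{eq:rho}, and $\rho_*(x)\to0$ as $x\to1$. If (i) holds, then $\rho_*'(0)=\tilde\rho_*'(0)$ for the same values of $r_0$ and $E$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:comp}, $\rho$ decreases as $r_1\downarrow0$. For small $\epsilon$, the function $\epsilon(1-x)$ is a subsolution on $[0,1)$. Hence $\epsilon(1-x)\le\rho\le C$ for $r_1\le1$, and the equation gives the stated convergence. Since $\rho_*\le\rho$ for every $r_1$, the limit tends to zero at $x=1$.

We claim that
\begin{equation}\label{eq:flux}
r_1p_1(r,E)\to-\sqrt E\qquad\text{as }r_1\downarrow0.
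\end{equation}
The function $H=\rho'^2-E\rho^{-2}$ satisfies $H'=2V\rho\rho'$ and $(\rho\rho')^2=E+H\rho^2$. Thus $|H'|\le C|V|(1+|H|)$. For admissible costs, $|V(x,\rho^2)|\le C(1+|\log(1-x)|)$. Also $H(0)$ is bounded. By Gronwall's inequality $H$ is bounded, so $(r_1p_1)^2\to E$. Since $\rho''\le C$, Taylor's formula at $x=1$ gives $p_1\le C$. This fixes the sign and proves \eqref{eq:flux}.

Assume (i), and let $0<E_-<E<E_+$. By \eqref{eq:flux}, for small $r_1$,
\[
\tilde p_1(r,E_+)<p_1(r,E)<\tilde p_1(r,E_-).
\]
In view of \eqref{eq:signs}, this shows that $\tilde E(r,E)\to E$. For $\lambda\ge1$ and $E'>0$, Lemma \ref{lem:comp} gives
\[
\tilde\rho(\cdot\,;r,E')\le\tilde\rho(\cdot\,;r,\lambda^4E')\le\lambda\,\tilde\rho(\cdot\,;r,E').
\]
Hence $\tilde\rho(\cdot\,;r,\tilde E)\to\tilde\rho_*$ locally uniformly, and therefore in $C^1_{\rm loc}([0,1))$. It remains to pass to the limit in $p_0(r,E)=\tilde p_0(r,\tilde E)$.
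\end{proof}

Let now $F=a\Lambda_\gamma+b\in\mathcal P_\gamma$ have a solution. Put
\[
\alpha=(a/2)^{1/(\gamma+2)},\qquad Y(x)=\int_0^x\alpha,\qquad\ell=Y(1).
\]
In the notation \eqref{eq:gauge}, $F=F_0^Y$, where $F_0(y,m)=2\Lambda_\gamma(m)+2q(y)$ for some $q\in C^\infty([0,\ell])$. For fixed $\mu>0$ and large $R$, take
\begin{equation}\label{eq:scale}
E=R^4\Lambda_\gamma(R^2),\qquad r_0=\mu R\,\alpha(0)^{-1/2},\qquad u\circ Y=R^{-1}\alpha^{1/2}\rho_*.
\end{equation}
Then $u(0)=\mu$ and $u(\ell-)=0$. On $[0,\ell)$, the function $u$ solves \eqref{eq:u} with
\[
\omega^2=(2\gamma+4)\Lambda_\gamma(R^2),\qquad g(u)=\frac{u^{2\gamma+1}-u^{-3}}{2\gamma+4},\qquad
k(u)=\begin{cases}0,&\gamma>0,\\2u\log u,&\gamma=0.\end{cases}
\]

\begin{lemma}\label{lem:large}
Let $R\to\infty$. If $\mu=1$, then $u-1=O(\omega^{-2})$ on $[0,h]$ for every $h<\ell$, and $u'(0)=O(\omega^{-1})$. If $\mu\ne1$, then $|u'(0)|\to\infty$.
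\end{lemma}

\begin{proof}
For large $\omega$, the constant $\max(2,\mu)$ is a supersolution of \eqref{eq:u}. By Lemma \ref{lem:comp}, applied before letting $r_1\downarrow0$, it bounds $u$. Hence $k(u)+qu$ is bounded. Also $g'\ge\kappa^2:=(2\gamma+4)^{-1}$ on $(0,\infty)$. Thus
\[
(u-1)''=\omega^2K(y)(u-1)+O(1),\qquad K\ge\kappa^2,
\]
and the maximum principle gives
\begin{equation}\label{eq:barrier}
|u(y)-1|\le|\mu-1|e^{-\kappa\omega y}+e^{-\kappa\omega(\ell-y)}+C\omega^{-2}.
\end{equation}
If $\mu=1$, then $u-1=O(\omega^{-2})$ and $u''=O(1)$ on $[0,h]$. Interpolation gives $u'(0)=O(\omega^{-1})$.

If $\mu\ne1$, then \eqref{eq:barrier} keeps $u$ away from zero on $[0,\ell/2]$, so $|u''|\le C\omega^2$ there. Taylor's formula and \eqref{eq:barrier} at $y=\delta/\omega$ give
\[
|u'(0)|\,\delta/\omega\ge|\mu-1|(1-e^{-\kappa\delta})-C\delta^2-o(1).
\]
For a small fixed $\delta>0$, the right side has a positive limit.
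\end{proof}

\subsection{Proof of Theorem \ref{thm:main} in the remaining cases}

\begin{proof}
Assume (i), with at least one of the costs outside $\mathcal S$.

\emph{Step 1: the class.} Label the costs so that $F\in\mathcal P_\gamma$, and either $\tilde F\in\mathcal S$ or $\tilde F\in\mathcal P_{\tilde\gamma}$ with $\tilde\gamma\le\gamma$. Choose $r_0$ and $E$ by \eqref{eq:scale} with $\mu=1$, and use these values for both games. By Lemmas \ref{lem:absorb} and \ref{lem:large}, the function $W=\tilde\rho_*/r_0$ satisfies $W(0)=1$ and $|W'(0)|\le C_1$. Its equation is
\[
W''=\tilde V(x,r_0^2W^2)W-\alpha(0)^2\Lambda_\gamma(R^2)W^{-3}.
\]
Suppose that $\tilde F\notin\mathcal P_\gamma$. As $R\to\infty$, the right side tends to $-\infty$, uniformly for $0<W\le C_1+2$. For large $R$, therefore, $W$ is concave, stays below $C_1+1$, and reaches zero before $x=\frac12$. This contradicts its positivity. So both costs lie in $\mathcal P_\gamma$, and the labelling was no restriction.

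\emph{Step 2: the endpoints.} Define $\tilde u$ by $\tilde u\circ\tilde Y=R^{-1}\tilde\alpha^{1/2}\tilde\rho_*$. Then $\tilde u(0)=(\tilde\alpha(0)/\alpha(0))^{1/2}$, and $\tilde u'(0)$ is bounded because $W'(0)$ is. Lemma \ref{lem:large} forces $\tilde\alpha(0)=\alpha(0)$. Differentiating the definitions of $u$ and $\tilde u$ now gives
\[
\tilde u'(0)-u'(0)=\frac{\tilde\alpha'(0)-\alpha'(0)}{2\alpha(0)^2}.
\]
The left side tends to zero by Lemma \ref{lem:large}, and the right side does not depend on $R$. So both vanish. The same argument after the reflection $x\mapsto1-x$ gives $\tilde\alpha(1)=\alpha(1)$ and $\tilde\alpha'(1)=\alpha'(1)$.

\emph{Step 3: the interior.} For every $h<\min(\ell,\tilde\ell)$, the functions $u,\tilde u$ satisfy the hypotheses of Theorem \ref{thm:BM}. Hence $q=\tilde q$ on $[0,\min(\ell,\tilde\ell))$. By uniqueness for the initial value problem, $u=\tilde u$ there. Each of these functions is positive before its right endpoint and tends to zero at it. Therefore $\ell=\tilde\ell$ and $F_0=\tilde F_0$.

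Put $\tau=Y^{-1}\circ\tilde Y$. By Step 2, $\tau\in\mathcal G$. The chain rule for the Schwarzian derivative gives $F^\tau=F_0^{Y\circ\tau}=\tilde F$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:main}}\label{sec:cor}

\begin{proof}
By Theorem \ref{thm:main}, $\tilde F=F^\tau$ with $\tau\in\mathcal G$. So $\tilde m_0=m_1^\tau$ for some solution $(v_1,m_1)$ for $F$. Put $q(x)=V(x,m_1(x))$. The condition $\tilde F(x,\tilde m_0)=0$ reads
\begin{equation}\label{eq:Stau}
\tau'^2\,q\circ\tau=\tfrac12S\tau.
\end{equation}
By \eqref{eq:liouville}, every solution of $u''=qu$ then has the same Cauchy data on $\Sigma$ as some affine function. Integration by parts gives
\begin{equation}\label{eq:orth}
\int_0^1q(x)u(x)(x-x_1)\,dx=0\qquad\text{for every }x_1\in\mathbb R.
\end{equation}

Let $E_0,E_1$ be the squared currents of $(v_0,m_0)$ and $(v_1,m_1)$. If $E_1\ge E_0$, then $\sqrt{m_1}$ is a supersolution of the equation for $\sqrt{m_0}$. By Lemma \ref{lem:comp}, the set $\{m_1\ge m_0\}$ is then an interval, possibly empty. If $E_1\le E_0$, the same holds for $\{m_1\le m_0\}$. Since $F$ is nondecreasing and $F(x,m_0)=0$, there are $x_1\le x_2$ in $[0,1]$ such that $q(x)(x-x_1)(x-x_2)$ does not change sign.

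Let $\phi_1=e^{-v_1/2}$, and take $u=\phi_1\int_{x_2}^x\phi_1^{-2}$. This function solves $u''=qu$ and has the sign of $x-x_2$. So \eqref{eq:orth} forces $q=0$. By \eqref{eq:Stau}, $S\tau=0$. As $\tau$ agrees with the identity to second order at $0$, it is the identity. Thus $F=\tilde F$. If $F$ is strictly increasing in $m$, then $F(x,m_0)=F(x,\tilde m_0)=0$ gives $m_0=\tilde m_0$.
\end{proof}

\end{document}
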